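# Regret and the Social Planner's Budget: How Many Samples Fair Learning Needs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regret of a group compares a shared model with the best model for that group, and a social planner may seek to minimize a power-mean malfare of these regrets. Braided progressive sampling certifies an $\varepsilon$-optimal model for this objective, with a worst-case budget of $\tilde O(dg/\varepsilon^2)$ samples for $g$ groups and a class of dimension $d$. We determine the optimal budget for the same certificate, up to logarithmic factors, for every finite power $p\ge1$. When groups are numerous, it is $d^2\varepsilon^{-2}$ for $1<p\le2$, and $d\varepsilon^{-p}+d^2\varepsilon^{-1-p/2}$ for $p>2$. The latter can be polynomially smaller than the cost of estimating the objective uniformly over the class, which we also determine. We attain it with a sampler that learns a group's optimal risk only where that value could affect the choice of model. The same tools give optimal budgets for the malfare of risk and for welfare.

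**Keywords**

Algorithmic Fairness ♢ Malfare of Regret ♢ Power Means ♢ Progressive Sampling ♢ Minimax Sample Complexity

## 1 Introduction

A model that serves many groups rarely serves them equally well. Cardinal welfare theory addresses this by aggregating per-group outcomes, and standard axioms single out the weighted power means as the fair aggregators [Cousins, 2021]. When some groups are inherently harder to predict than others, it is natural to aggregate *regret*, the excess of a group's risk over the best available to it [Rothblum and Yona, 2021, Agarwal and Zhang, 2022].

The closest work to ours is that of Cousins [2022], who introduces the malfare of regret. Theorem 4.6 of that paper shows that *braided progressive sampling* terminates and returns a near-optimal model, together with bounds on its objective value and on the optimum. The theorem states no sample bound, but with VC-type confidence intervals its finite schedule allows $\tilde O(d/\varepsilon^2)$ draws from each of the $g$ groups. Later analyses use Hölder continuity [Cousins, 2023] or localization [Cousins et al., 2024], and also bound the error of each group separately.

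Sharp results on adaptive sampling mostly concern the worst-off group. For maximum risk, $\tilde\Theta((d+g)/\varepsilon^2)$ samples are necessary and sufficient for randomized models, whereas selecting a member of the class can require $\Omega(dg/\varepsilon^2)$ [Zhang et al., 2024]. Agarwal and Zhang [2022] and Mo et al. [2024] give upper bounds for maximum regret. Hanashiro et al. [2026] show that, under bounded label noise, competing with every group's unknown optimal risk costs $\Omega(g\sqrt d/\varepsilon)$ samples. To our knowledge, no earlier work improves the worst-case budget $dg/\varepsilon^2$ for regret with $1<p<\infty$, or shows when it is necessary. We do both.

Our estimators build on multilevel Monte Carlo [Giles, 2008] with randomized levels [Rhee and Glynn, 2015]. Multilevel methods have been used for nested optimization by Hu et al. [2021] and Sinha and Chakrabarty [2024]. Our algorithm starts with a minimum-distance selection in the style of Yatracos [1985], and then applies optimism under uncertainty. The lower bounds use the classical second-moment method, and the simpler one adapts the block construction of Zhang et al. [2024]. All proofs are in appendix A.

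**Contributions**

1) We give matching upper and lower bounds, up to logarithms, on the cost of the guarantee of Cousins [2022, theorem 4.6], for every power-mean malfare of regret or risk (theorem 2.2).
2) We determine the cost of estimating the malfare of regret uniformly over the class (theorem 3.4). For $p>2$, this shows that uniform estimation is not an optimal way to learn.
3) We present *anchored progressive sampling*, which avoids uniform estimation and attains the exponent $1+p/2$ (theorem 4.2).
4) We obtain optimal budgets for power-mean welfare with $p\neq0$ (theorem 3.5).

## 2 Learning Framework and Main Result

This section fixes the objectives and the guarantee, and then states their cost.

### 2.1 Objectives and Certificates

There are $g$ groups, with unknown distributions $\mathcal D_1,\dots,\mathcal D_g$ and known positive weights $w_i$ that sum to 1. The loss $\ell$ takes values in $[0,1]$, and $\ell\circ\mathcal H$ has pseudo-dimension at most $d\ge1$. For binary classification this is the VC dimension. We make the usual measurability assumptions. The *risk* and *regret* of group $i$ are

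$$s_i(h)\doteq\mathbb E_{\mathcal D_i}[\ell\circ h],\qquad r_i(h)\doteq s_i(h)-\inf_{h'\in\mathcal H}s_i(h').$$

For fixed $p\in[1,\infty)$, we write the power-mean malfare as $\|x\|\doteq(\sum_iw_i|x_i|^p)^{1/p}$. The objective $\mu(h)$ is either $\|r(h)\|$ or $\|s(h)\|$, and $\mu^\star\doteq\inf_h\mu(h)$. We use the *conditional sampling* model with unit costs: the learner adaptively chooses the group from which each sample is drawn.

**Definition 2.1** (Certified Learning)**.** A certified learner returns $\hat h\in\mathcal H$ and numbers $\hat\mu,\hat\varepsilon,M^\downarrow$ such that, with probability at least $1-\delta$,

$$|\hat\mu-\mu(\hat h)|\le\hat\varepsilon\le\varepsilon\qquad\text{and}\qquad M^\downarrow\le\mu^\star\le\mu(\hat h)\le\hat\mu+\hat\varepsilon\le M^\downarrow+2\varepsilon .$$

Its *budget* is the largest number of samples that it may draw.

These are the conclusions of Cousins [2022, theorem 4.6]. Throughout, constants depend only on $p$, and $\tilde O$ also hides powers of $\log(2dg/(\varepsilon\delta))$.

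### 2.2 The Optimal Budget

Let $q\doteq\max\{p,2\}$ and $k\doteq\min\{d,g\}$, and define

$$n_1\doteq\frac d{\varepsilon^2}\min\Big\{\frac1\varepsilon,\ g^{1/p}\Big\}^{q-2},\qquad n_2\doteq\frac{dk}{\varepsilon^2}\min\Big\{\frac1{\sqrt\varepsilon},\ \Big(\frac gk\Big)^{1/p}\Big\}^{q-2}.$$

Unless otherwise stated, upper bounds hold for all parameters, classes, weights, and distributions. Lower bounds hold for some finite class with 0-1 loss and uniform weights, whenever

$$g\ge4,\qquad d\ge20\log_2g,\qquad\delta\le\tfrac14,\qquad\varepsilon\le\varepsilon_p,\tag{1}$$

where $\varepsilon_p>0$ is a constant.

**Theorem 2.2** (Sample Complexity of Certified Fair Learning)**.**

1) For the malfare of regret with $1<p<\infty$, a budget of $\tilde O(n_1+n_2)$ is sufficient, and a budget of $\Omega(n_1+n_2/\log g)$ is necessary.
2) For the malfare of risk with $1\le p<\infty$, and for the malfare of regret with $p=1$, a budget of $\tilde O(n_1)$ is sufficient, and a budget of $\Omega(n_1)$ is necessary.

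The lower bounds hold even if the learner need only return a $2\varepsilon$-optimal $\hat h\in\mathcal H$.

Neither $n_1$ nor $n_2$ exceeds the earlier budget $dg/\varepsilon^2$. Omitting logarithms, the two extreme regimes are as follows.

| Objective | Few groups | Many groups |
|---|---|---|
| Risk, $1\le p\le2$ | $d\varepsilon^{-2}$ | $d\varepsilon^{-2}$ |
| Risk, $p>2$ | $dg^{1-2/p}\varepsilon^{-2}$ | $d\varepsilon^{-p}$ |
| Regret, $1<p\le2$ | $dg\varepsilon^{-2}$ | $d^2\varepsilon^{-2}$ |
| Regret, $p>2$ | $dg\varepsilon^{-2}$ | $d\varepsilon^{-p}+d^2\varepsilon^{-1-p/2}$ |

For regret with $p>1$, the earlier budget is thus optimal when $g\le d$, and loses a power of $g/d$ otherwise. Per-group confidence intervals for regret and risk differ by only a factor of 2, yet the optimal budgets can differ by a factor of $\min\{d,g\}$.

## 3 Statistical Analysis of Multilevel Estimators

Section 3.1 develops an estimator that studies many groups coarsely and a few groups closely. Section 3.2 applies it to power means.

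By the reductions of appendix A.1, we may assume that losses are binary, that $|\mathcal H|\le N$ with $1\le\ln N=\tilde O(d)$, and, for malfare, that every $w_i\ge1/(2g)$. Let $Q\doteq(2dg/(\varepsilon\delta))^{C}$ for a large constant $C$. An event holds *w.h.p.* if it fails with probability $\tilde O(1/Q)$. Each procedure uses $\tilde O(1)$ such events, so its total failure probability is at most $\delta$.

### 3.1 Features, Pieces, and Panels

A *feature* is an array $x_i(h)$ with values in $[0,1]$ or $[0,1]^2$, where $h$ ranges over a finite index set. Distances between values are measured in the maximum norm. A feature has *price* $c\ge1$ if the following holds for every $\tau\in(0,1]$. A *query at resolution $\tau$* uses at most $c/\tau^2$ fresh draws from group $i$, and returns estimates $\hat x(h)$ in the same range such that, for each fixed $h$,

$$\mathbb P\big(|\hat x(h)-x_i(h)|>t\tau\big)\le2e^{-t^2}\qquad\text{for all }t\ge0.$$

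**Property 3.1** (Prices)**.** The features $s_i(h)$, $\sqrt{s_i(h)}$, and $(s_i(h)-s_i(h'))_+$ have price $O(1)$. Any feature that is a 2-Lipschitz function of the vector $(s_i(h))_{h\in\mathcal H}$, such as regret, has price $\tilde O(d)$.

A *piece of width* $a\in(0,1]$ is a $(1/a)$-Lipschitz function $\phi$ from feature values to $[0,1]$. We wish to estimate $\Phi(h)\doteq\sum_iw_i\phi(x_i(h))$. The *mass* $\nu(h)$ is the total weight of the groups for which $x_i(h)$ lies within distance $a/2$ of $\{\phi\ne0\}$.

Suppose there are $N'$ indices. Fix $\theta,\alpha\in(0,1]$ whose reciprocals are polynomial in $2dg/(\varepsilon\delta)$. Let $J$ be the least positive integer with $20J2^{-J}\le\theta$, and set

$$u\doteq\ln(N'Q),\qquad G\doteq\lceil4^Ju/\alpha\rceil=\tilde O\Big(\frac u{\theta^2\alpha}\Big),\qquad\Lambda\doteq2\sqrt{\ln(10/\alpha)}.$$

A *panel* $P$ has $G$ members, each a group drawn independently from $w$. We write $\phi_j(h)$ for the true value of the piece at member $j$. A *level-$l$ estimate* $\hat\phi_l$ applies $\phi$ to a fresh query at resolution $a2^{-l}/\Lambda$, except that $\hat\phi_0\doteq0$. To *open* member $j$, we draw independent $\xi_l\sim\mathrm{Bernoulli}(4^{-l})$ and compute

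$$Z_j(h)\doteq\sum_{l=1}^J4^l\xi_l\big(\hat\phi_l(h)-\hat\phi_{l-1}(h)\big).$$

The queries for a summand are made only if $\xi_l=1$. No member is opened twice.

**Lemma 3.2** (Adaptive Panel Bounds)**.** Suppose members are opened one at a time, each chosen using any past information, and let $U$ be the set opened so far. Then w.h.p., for all $h$ and at all times:

1) $\big|\frac1G\sum_{j\in P}\phi_j(h)-\Phi(h)\big|\le\theta(\nu(h)+\alpha)$;
2) $\big|\frac1G\sum_{j\in U}(Z_j(h)-\phi_j(h))\big|\le\theta(\nu(h)+\alpha)$;
3) the openings have used $\tilde O\big(ca^{-2}(|U|+\theta^{-2})\big)$ samples.

### 3.2 From Panels to Malfare, Regret, and Welfare Bounds

Given a base $v\in(0,1]$, the *scales* are $v,2v,4v,\dots$. Their intervals are $I_v\doteq[0,2v]$ and $I_a\doteq(a,2a]$ for $a>v$. Splitting $x^p$ into one piece per scale, and opening whole panels, gives the following results.

**Lemma 3.3** (Inexpensive Estimates)**.** With $\tilde O(n_1)$ samples, w.h.p. we can estimate to within $\varepsilon$

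1) $\|s(h)\|$ and $\|(s(h)-s(h'))_+\|$, for all $h,h'\in\mathcal H$; and
2) $\|r(h)\|$, for all $h$ in a given list of length polynomial in $2dg/(\varepsilon\delta)$.

**Theorem 3.4** (Uniform Estimation of Regret)**.** Let $1<p<\infty$ and

$$n_3\doteq\frac{dk}{\varepsilon^2}\min\Big\{\frac1\varepsilon,\ \Big(\frac gk\Big)^{1/p}\Big\}^{q-2}.$$

To estimate $\|r(h)\|$ to within $\varepsilon$ for all $h\in\mathcal H$, with probability $1-\delta$, a budget of $\tilde O(n_3)$ is sufficient, and a budget of $\Omega(n_3/\log g)$ is necessary.

With many groups and $p>2$, uniform estimation therefore costs $d^2\varepsilon^{-p}$. This exceeds the cost of learning by a factor of order $\min\{d,\varepsilon^{1-p/2}\}$.

For welfare, let $s_i(h)$ denote expected utility. The objective $(\sum_iw_is_i(h)^p)^{1/p}$ is then maximized, and definition 2.1 is mirrored accordingly.

**Theorem 3.5** (Sample Complexity of Welfare)**.** Up to logarithms, the optimal budget for certified welfare maximization is $d\varepsilon^{-\max\{2,1/p\}}$ for $0<p\le1$. For $-\infty<p<0$ and uniform weights, it is $dg^{1+1/|p|}\varepsilon^{-2}$.

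## 4 Anchored Progressive Sampling

Throughout this section, $p>2$. Differences of risks are cheap to observe, while regrets are expensive. We therefore express each model's regret relative to one *anchor* model, and pay the higher price only for an interaction term.

### 4.1 The Anchor and the Interaction Term

Using lemma 3.3, estimate each $\|(s(h)-s(h'))_+\|$ to within $\varepsilon$ by some $\hat e(h,h')\ge0$. Choose the anchor

$$h_0\in\operatorname*{argmin}_h\ \max_{h'}\hat e(h,h').$$

Let $y\doteq r(h_0)$, and estimate $\|y\|$ to within $\varepsilon$ by some $\hat y\ge0$. Set

$$v\doteq\min\{1,\hat y+\varepsilon\},\qquad V\doteq\{h:\hat e(h,h_0)\le2v\}.$$

Let $D^+(h)$ and $D^-(h)$ be the positive and negative parts of $s(h)-s(h_0)=r(h)-y$. Let $z(h)\doteq\min\{r(h),y\}$ coordinatewise.

**Lemma 4.1** (Anchoring)**.** W.h.p., $\max\{\varepsilon,\|y\|\}\le v\le2\mu^\star+4\varepsilon$, and $V$ contains an optimal $h^\star$. Moreover, every $h\in V$ has $\|D^\pm(h)\|\le3v$ and $\|z(h)\|\le v$.

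Write $F(h)\doteq\|r(h)\|^p$, and define the interaction

$$\psi(D,z)\doteq(D+z)^p-D^p-z^p=\int_0^D\!\!\int_0^zp(p-1)(t+t')^{p-2}\,dt'\,dt .$$

Checking the cases $r\ge y$ and $r<y$ gives, in each coordinate,

$$r^p-y^p=(D^+)^p-(D^-)^p+\psi(D^+,z)-\psi(D^-,z).$$

Consider all triples $\iota=(\sigma,a,b)$, where $\sigma\in\{+,-\}$ and $a,b$ are scales no larger than $\min\{1,3v(2g)^{1/p}\}$. Let $S=\tilde O(1)$ be their number, and let $\eta\doteq\varepsilon/(vS)$. For each triple, write $\bar a\doteq\max\{a,b\}$ and $\underline a\doteq\min\{a,b\}$, and set

$$K_\iota\doteq4p^2ab(4\bar a)^{p-2},\qquad\alpha_\iota\doteq(v/\bar a)^p,\qquad\theta_\iota\doteq\eta\bar a/\underline a,\qquad T_\iota\doteq\frac{3(v/b)^p}{\theta_\iota\alpha_\iota}.$$

Define $K_\iota\phi_\iota(D,z)$ to be the integral for $\psi(D,z)$ restricted to $(t,t')\in I_a\times I_b$. The integrand there is at most $p^2(4\bar a)^{p-2}$, so $\phi_\iota$ is a piece of width $\underline a$. We apply it to the feature $(D^\sigma(h),z(h))$, whose price is $\tilde O(d)$.

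Since $w_i\ge1/(2g)$, lemma 4.1 shows that our intervals cover every coordinate of $D^\pm(h)$ and $z(h)$ for $h\in V$. Hence

$$F(h)-F(h_0)=\|D^+(h)\|^p-\|D^-(h)\|^p+\sum_\iota\sigma K_\iota\Phi_\iota(h)\qquad\text{for all }h\in V.\tag{2}$$

### 4.2 The Algorithm

A cheap screening step flags the panel members on which each model differs substantially from the anchor. The two signs are then treated differently.

A model can improve on the anchor only where the anchor has regret. The members that matter for negative pieces are therefore few, and we open nearly all of them.

For positive pieces, unopened members can only make a model look better than it is. We repeatedly select the best-looking model, and occasionally open its flagged members. Whenever that model looked substantially too good, opening them uncovers a new portion of the anchor's regret. This can happen only a limited number of times.

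**Algorithm 1** (Anchored Progressive Sampling)**.**

1. Compute $\hat e$, $h_0$, $v$, and $V$ as in section 4.1.
2. Discard every triple with $\theta_\iota>1$. For each remaining triple, draw a panel $P_\iota$ with parameters $\theta_\iota,\alpha_\iota$. Let $G_\iota$ be its size and $U_\iota$ its opened set, initially empty.
3. *Screen* each member of $P_\iota$ by querying $D^\sigma$ at resolution $a/(4\sqrt{\ln(4G_\iota)})$. If $a>v$, let $A_\iota(h)$ contain the members whose estimate of $D^\sigma(h)$ exceeds $3a/4$. If $a=v$, let $A_\iota(h)\doteq P_\iota$.
4. For each negative triple, while some $h\in V$ has $|A_\iota(h)\setminus U_\iota|>4u$, open $A_\iota(h)\setminus U_\iota$.
5. Let $T$ be the largest $T_\iota$ among the remaining positive triples, and let $L\doteq\lceil8T\ln Q\rceil$. In each round $t=1,\dots,SL$:
   - Choose $h_t\in V$ to minimize
   $$\hat F_t(h)\doteq\hat e(h,h_0)^p-\hat e(h_0,h)^p+\sum_{\iota\text{ remaining}}\frac{\sigma K_\iota}{G_\iota}\sum_{j\in U_\iota}Z_j(h).$$
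   - For each remaining positive triple, toss a coin with bias $T_\iota/T$. On heads, open $A_\iota(h_t)\setminus U_\iota$.
6. Using fresh samples, estimate every $\|r(h_t)\|$ by lemma 3.3. Return the model with the smallest estimate, along with that estimate.

**Theorem 4.2** (Anchored PS Guarantees)**.** For $p>2$, w.h.p. algorithm 1 returns an $O(\varepsilon)$-optimal model and an $\varepsilon$-accurate estimate of its objective value, using $\tilde O(n_1+d^2\varepsilon^{-1-p/2})$ samples.

## 5 Conclusion

We have determined, up to logarithms, the worst-case cost of certifying a near-optimal model for every power-mean malfare of risk or regret. Beyond a threshold, additional groups cost only logarithmic factors. The unknown per-group optima, however, make the cost of regret quadratic in the dimension for every $p>1$. For $p>2$, an optimal learner cannot in general afford to estimate the objective of every model.

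These results concern sample counts with unit costs, and we make no claim of computational efficiency. Braided sampling also handles aggregators outside the power-mean family, and may stop early on easy instances. Alternating draws between it and our learner, each run with failure probability $\delta/2$, costs at most twice the cheaper of the two runs. Optimal budgets under unequal sampling costs remain open.

## A Proof Appendix

Appendix A.1 collects reductions and elementary inequalities. Appendices A.2 and A.3 prove the upper bounds, and appendix A.4 proves the lower bounds.

### A.1 Reductions and Elementary Inequalities

**Certificates.** Suppose $\mu(\hat h)\le\mu^\star+\varepsilon$ and $|\hat\mu-\mu(\hat h)|\le\varepsilon/2$. Then definition 2.1 holds with $\hat\varepsilon=\varepsilon/2$ and $M^\downarrow=\hat\mu-3\varepsilon/2$. Rescaling $\varepsilon$ or $\delta$ by a constant preserves all our rates. It thus suffices to achieve error $O(\varepsilon)$ with failure probability $O(\delta)$, for small $\varepsilon$. A sample bound that holds w.h.p. becomes a budget if we abort upon reaching it.

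**Weights and binary losses.** For malfare, let $\tilde w_i\doteq(w_i+1/g)/2$ and $\gamma_i\doteq(w_i/(2\tilde w_i))^{1/p}\le1$. Attach to each draw from group $i$ an independent uniform threshold in $[0,1/\gamma_i]$. Replace the loss by the indicator that it exceeds this threshold.

The resulting binary class has VC dimension at most $d$, by the definition of pseudo-dimension. Its risks and regrets are $\gamma_is_i$ and $\gamma_ir_i$. Since $\sum_i\tilde w_i(\gamma_ix_i)^p=\frac12\sum_iw_ix_i^p$, using the weights $\tilde w$ only rescales the objective by $2^{-1/p}$. For welfare, keep $w$ and take $\gamma_i=1$.

**Finite classes.** Our procedures need only the number $N$ and the observed losses. Their analysis therefore applies whenever $\ell\circ\mathcal H$ has at most $N$ distinct restrictions to the union of the supports.

For a general instance, imagine $M$ independent points from each group, and consider their empirical distributions. By Sauer's lemma, this empirical instance admits $N=(gM+1)^d$. By the VC inequality, with probability $1-\delta$ all its risks are within $O(\sqrt{(d+\ln(g/\delta))/M})$ of the true risks.

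A run with budget $n$ on the empirical instance can be coupled to agree with a run on the true instance until some imagined point is drawn twice. This has probability at most $n^2/M$. Our budgets depend only polylogarithmically on $M$. Taking $M$ to be a large power of $2dg/(\varepsilon\delta)$ thus changes all objective values by at most $\varepsilon$, adds $O(\delta)$ to the failure probability, and gives $\ln N=\tilde O(d)$.

**Tail bounds.** We use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $e^u$ with probability at most $e^{-u}$. If successive indicators $\xi_j$ have conditional means $\pi_j$, then $\mathbb E e^{\xi_j}\le e^{2\pi_j}$ conditionally. Hence, with probability at least $1-e^{-u}$, all partial sums obey

$$\sum_j\xi_j\le2\sum_j\pi_j+u.\tag{3}$$

Next suppose that, given the past, $\mathbb E[e^{|X_j|}-1]\le b_j$, and that $\xi_j\sim\mathrm{Bernoulli}(\pi)$ is independent of $X_j$. For $|\lambda|\le1$ we have $e^{\lambda x}\le1+\lambda x+\lambda^2(e^{|x|}-1)$. Therefore $\mathbb Ee^{\lambda\xi_jX_j}\le\exp(\pi\lambda\mathbb EX_j+\pi\lambda^2b_j)$, with all expectations conditional on the past. For fixed $\lambda\in(0,1]$, with probability at least $1-2e^{-u}$, all partial sums thus obey

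$$\Big|\sum_j(\xi_jX_j-\pi\mathbb EX_j)\Big|\le\lambda\pi\sum_jb_j+\frac u\lambda.\tag{4}$$

**Taking roots.** For $x,x'\ge0$,

$$|x^p-x'^p|=O\big(\varepsilon(x'+\varepsilon)^{p-1}\big)\quad\Longrightarrow\quad|x-x'|=O(\varepsilon).\tag{5}$$

Indeed, $|x^p-x'^p|\ge|x-x'|\max\{x,x'\}^{p-1}$, and if $|x-x'|>\varepsilon$, then $\max\{x,x'\}\ge(x'+\varepsilon)/2$.

### A.2 Estimation Guarantees

*Proof of property 3.1.* Use plug-in estimates from $n$ draws. Hoeffding's inequality handles risks and positive parts of differences. For square roots, the Chernoff bound and the inequality $\mathrm{kl}(x,x')\ge(\sqrt x-\sqrt{x'})^2$ give $\mathbb P(|\sqrt{\hat s}-\sqrt s|>t)\le2e^{-nt^2}$.

For a 2-Lipschitz feature, a union bound gives tail probability at most $2Ne^{-nt^2\tau^2/2}$. Take $n=\lceil(2+4\ln N)/\tau^2\rceil$. The tail is then at most $2e^{-t^2}$ when $t^2\ge1/2$. For smaller $t$, we have $2e^{-t^2}>1$. □

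*Proof of lemma 3.2.* Fix $h$. Let $\chi_j$ indicate that member $j$ is one of the groups counted by $\nu(h)$, and let $E_l\doteq2^l|\hat\phi_l-\phi_j|$. We first show that

$$\mathbb E[e^{E_l}-1]\le b_j\doteq2\chi_j+\alpha\qquad\text{for all }l\ge0.\tag{6}$$

For $l=0$, this holds because $\phi_j\le\chi_j$. For $l\ge1$, let $\zeta$ be the query error divided by its resolution. Then $E_l\le\zeta/\Lambda$, and integrating the tail bound gives $\mathbb Ee^{\zeta^2/2}\le3$. Since $\Lambda\ge3$ and $\zeta/\Lambda\le\zeta^2/4+\Lambda^{-2}$, we get $\mathbb Ee^{E_l}\le\sqrt3e^{1/9}<2$. This settles the case $\chi_j=1$. If $\chi_j=0$, then $E_l=0$ unless $\zeta\ge\Lambda$, so

$$\mathbb E[e^{E_l}-1]\le\mathbb E\big[e^{\zeta^2/4}\mathbf 1\{\zeta\ge\Lambda\}\big]\le3e^{-\Lambda^2/4}\le\alpha .$$

For item 1, apply (4) to the random panel with $X_j=\phi_j$, $\pi=1$, and $\lambda=2^{-J}$. Here $\mathbb E[e^{X_j}-1]\le2\nu$. Since $u/G\le4^{-J}\alpha$, the error is at most $2^{-J}(2\nu+\alpha)$.

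For item 2, inequality (3) gives $\bar b\doteq\frac1G\sum_{j\in P}b_j\le4\nu+3\alpha$. Condition on the panel, fix a level $l$, and let $X_j\doteq2^{l-2}(\hat\phi_l-\hat\phi_{l-1})$. Then $|X_j|\le(E_l+E_{l-1})/2$, so convexity and (6) give $\mathbb E[e^{|X_j|}-1]\le b_j$.

Each opening uses fresh randomness, so (4) applies in the order of opening. Take $\pi=4^{-l}$ and $\lambda=2^{l-J}$, and multiply by $2^{l+2}/G$. The level-$l$ part of $\frac1G\sum_UZ_j$ then differs from the corresponding sum of means by at most

$$4\cdot2^{-J}\bar b+4\cdot2^Ju/G\le16\cdot2^{-J}(\nu+\alpha).$$

For each member, the means telescope over levels to $\mathbb E\hat\phi_J$. By (6), this is within $2^{-J}b_j$ of $\phi_j$. The total error is thus at most $(16J+4)2^{-J}(\nu+\alpha)\le\theta(\nu+\alpha)$. A union bound over indices and levels costs $O(JN'e^{-u})=O(J/Q)$.

For item 3, inequality (3) shows that w.h.p. level $l$ is triggered at most $2\cdot4^{-l}|U|+\ln Q$ times. Each trigger costs at most $2c4^l\Lambda^2/a^2$ samples, and $4^J=\tilde O(\theta^{-2})$. □

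*Proof of lemma 3.3 and the upper bound of theorem 3.4.* Let $x$ be any of the features in these statements, with price $c$. We show that, for any $\rho\in[1,1/\varepsilon]$, all $\|x(h)\|$ can be estimated to within $O(\varepsilon)$ using

$$\tilde O\big(cu\rho^{q-2}\varepsilon^{-2}+dg(\rho\varepsilon)^{-2}\big)\tag{7}$$

samples, where the second term is absent if $\rho=1/\varepsilon$.

Write $F\doteq\|x(h)\|^p$, and fix a base $v\in[2\varepsilon,1]$. Take the scales $a\le\min\{1,\rho v\}$, and let $R$ be twice the largest. Then

$$x^p=\sum_ap(2a)^p\phi_a(x)+(x^p-R^p)_+,\qquad\phi_a(x)\doteq(2a)^{-p}\int_{I_a\cap[0,x]}t^{p-1}\,dt .$$

Each $\phi_a$ is a piece of width $a$. Its mass is at most 1 if $a=v$, and at most $(2/a)^pF$ otherwise, by Markov's inequality. Open a whole panel with $\alpha=(v/a)^p$, and with $\theta$ equal to $\varepsilon/v$ divided by the number of scales. By lemma 3.2, the errors sum to $O((\varepsilon/v)(F+v^p))$. Scale $a$ costs

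$$\tilde O\Big(\frac{cu}{a^2\theta^2\alpha}\Big)=\tilde O\big(cu(a/v)^{p-2}\varepsilon^{-2}\big)\le\tilde O\big(cu\rho^{q-2}\varepsilon^{-2}\big).$$

The remainder $(x^p-R^p)_+$ vanishes if $R\ge1$, which is the case when $\rho=1/\varepsilon$. Otherwise $R>\rho v$, and we draw $\tilde O(d/(\rho\varepsilon)^2)$ samples from every group. W.h.p., all plug-in estimates then satisfy $|\hat x-x|\le\rho\varepsilon\le(\varepsilon/v)R\le R/2$.

The true and estimated remainders both vanish unless $\max\{x,\hat x\}>R$. In that case $\hat x\le2x$, and they differ by at most $p(\varepsilon/v)(2x)^p$. Altogether, for a constant $C_1\ge1$, we obtain estimates with

$$|\hat F_v-F|\le C_1(\varepsilon/v)(F+v^p).$$

Do this for every $v\in\{1,\frac12,\frac14,\dots\}$ with $v\ge2C_1\varepsilon$. For each $h$, select the smallest $v$ with $\hat F_v\le2v^p$. Every $v\ge\|x(h)\|$ qualifies, so the selected $v$ is $O(\|x(h)\|+\varepsilon)$. Qualifying also implies $F\le5v^p$, and hence $|\hat F_v-F|\le6C_1\varepsilon v^{p-1}$. By (5), $(\hat F_v)_+^{1/p}$ has error $O(\varepsilon)$. This proves (7).

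In lemma 3.3, item 1 has $c=O(1)$ and $u=\tilde O(d)$, while item 2 has $c=\tilde O(d)$ and $u=\tilde O(1)$. Take $\rho=1/\varepsilon$ if $p\le2$, and $\rho=\min\{1/\varepsilon,g^{1/p}\}$ otherwise. Then (7) is $\tilde O(n_1)$.

In theorem 3.4, if $g\le d$, then $n_3=dg/\varepsilon^2$, and plug-in estimates from every group suffice. If $g>d$, use $cu=\tilde O(d^2)$. Take $\rho=1/\varepsilon$ if $p\le2$, and $\rho=\min\{1/\varepsilon,(g/d)^{1/p}\}$ otherwise. Then (7) is $\tilde O(n_3)$. □

*Proof of the upper bounds of theorem 3.5.* We estimate the objective uniformly, using the feature $x=\sqrt s$.

For $1/2\le p\le1$, the function $x^{2p}$ is a piece of width $1/2$. For $0<p<1/2$, the function $\max\{x^{2p},\varepsilon\}$ is a piece of width $\varepsilon^{1/(2p)-1}$. Opening a whole panel with $\theta=\varepsilon$ and $\alpha=1$ estimates $\sum_iw_is_i^p$ to within $O(\varepsilon)$ at the stated cost. This suffices, as $t\mapsto t^{1/p}$ is Lipschitz on $[0,1]$.

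For $p<0$, the objective is $W^2$, where $W\doteq(\frac1g\sum_ix_i^{2p})^{1/(2p)}\le1$. We have $\frac1g\sum_i(W/x_i)^{2|p|}=1$. The partial derivatives $\frac1g(W/x_i)^{1+2|p|}$ of $W$ therefore sum to at most $g^{1/(2|p|)}$. It thus suffices to estimate every $x_i(h)$ to within $\varepsilon g^{-1/(2|p|)}$, which takes $\tilde O(dg^{1/|p|}\varepsilon^{-2})$ samples per group. □

### A.3 Progressive Sampling Guarantees

*Proof of lemma 4.1.* For every $h'$, we have $(s(h^\star)-s(h'))_+\le r(h^\star)$ coordinatewise. Thus $\max_{h'}\hat e(h^\star,h')\le\mu^\star+\varepsilon$. The choice of $h_0$ then gives $\|(s(h_0)-s(h^\star))_+\|\le\mu^\star+2\varepsilon$.

Since $y\le(s(h_0)-s(h^\star))_++r(h^\star)$, we get $\|y\|\le2\mu^\star+2\varepsilon$. The bounds on $v$ follow. Also $\hat e(h^\star,h_0)\le\mu^\star+\varepsilon\le\|y\|+\varepsilon\le2v$, so $h^\star\in V$. Finally, $\|D^+(h)\|\le2v+\varepsilon\le 3v$ on $V$, while $D^-(h)\le y$ and $z(h)\le y$ coordinatewise. □

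*Proof of theorem 4.2.* Condition on step 1 succeeding. We drop the subscript $\iota$ when discussing one triple. The definitions give

$$K\theta\alpha=O(\eta v^p)=O(\varepsilon v^{p-1}/S).\tag{8}$$

A group counted by $\nu(h)$ has $D^\sigma_i(h)\ge a/2$ if $a>v$, and has $z_i(h)\ge b/2$ if $b>v$. By lemma 4.1 and Markov's inequality, $\Phi(h)\le\nu(h)\le6^p\alpha$ for $h\in V$. In particular, a discarded triple contributes $O(K\theta\alpha)$ to (2), since it has $\theta>1$.

*Screening.* Fix a remaining triple, and note that $u\le\theta\alpha G$. Call a member *misread* for $h$ if its screening error exceeds $a/4$. This has probability at most $1/(2G)$. Let $B\doteq\{j\in P:y_j>b\}$ if $b>v$, and $B\doteq P$ if $b=v$. By (3), Markov's inequality, and a union bound, the following hold w.h.p. for all $h\in V$:

- At most $2u$ members are misread for $h$.
- At most $O((v/a)^pG)$ members have $D_j^\sigma(h)>a/2$, and at most $O((v/a)^pG)$ have $y_j>a/2$.
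- $|B|\le3(v/b)^pG=T_\iota\theta\alpha G$.

Suppose $a>v$. A member that is not misread is flagged if $D_j^\sigma(h)>a$, and is not flagged if $D_j^\sigma(h)\le a/2$. Hence

$$|A(h)|=O((v/a)^pG),\tag{9}$$

which is trivial when $a=v$. Furthermore, $\phi_j(h)\ne0$ implies that $j\in B$, and that $j\in A(h)$ unless $j$ is misread. Therefore

$$0\le\sum_{j\in P\setminus U}\phi_j(h)\le|(A(h)\cap B)\setminus U|+2u.\tag{10}$$

*Negative triples.* After step 4, the right side of (10) is at most $6u\le6\theta\alpha G$ for every $h\in V$. If $a>v$, at least half of each opened batch is not misread, and so has $y_j\ge D_j^-(h)>a/2$. The batches are disjoint, so $|U|=O((v/a)^pG)$. This is again trivial when $a=v$.

*Positive triples.* Call round $t$ *bad* for a positive triple if, before the coins are tossed,

$$|(A(h_t)\cap B)\setminus U|>\theta\alpha G.$$

A head in a bad round opens more than $\theta\alpha G$ new members of $B$. At most $T_\iota$ bad rounds can therefore have heads.

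Badness is determined before the toss, so the coins of successive bad rounds form an i.i.d. sequence, which we extend with unused coins if necessary. Its first $L$ coins have at least $8T_\iota\ln Q$ expected heads. By the Chernoff bound, they have more than $T_\iota$ heads, except with probability at most $1/Q$. Thus w.h.p. each triple has fewer than $L$ bad rounds, and some round $t\le SL$ is bad for no triple.

*Accuracy.* By lemma 3.2, for every remaining triple, every $h\in V$, and every round,

$$\frac1G\sum_{j\in U}Z_j(h)=\Phi(h)-\frac1G\sum_{j\in P\setminus U}\phi_j(h)\pm O(\theta\alpha).$$

The first two terms of $\hat F_t$ estimate the first two terms on the right of (2) to within $O(\varepsilon v^{p-1})$. The unopened contribution is $O(\theta\alpha)$ for negative triples, and is nonnegative for positive triples. By (8),

$$\hat F_t(h)\le F(h)-F(h_0)+O(\varepsilon v^{p-1})\qquad\text{for all }h\in V.$$

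In a round that is bad for no triple, (10) shows that every unopened contribution at $h_t$ is $O(\theta\alpha)$. In that round,

$$F(h_t)-F(h_0)-O(\varepsilon v^{p-1})\le\hat F_t(h_t)\le\hat F_t(h^\star)\le F(h^\star)-F(h_0)+O(\varepsilon v^{p-1}).$$

Since $v=O(\mu^\star+\varepsilon)$, implication (5) gives $\|r(h_t)\|\le\mu^\star+O(\varepsilon)$. Each $T_\iota$ is at most $3S\varepsilon^{-p-1}$, so the list in step 6 has polynomial length. Lemma 3.3 then gives the claimed accuracy.

*Cost.* Steps 1 and 6 use $\tilde O(n_1)$ samples. For a remaining triple, let $\rho\doteq\bar a/v$, so that $1\le\rho\le\min\{1/v,3(2g)^{1/p}\}$. Since $\theta\underline a=\varepsilon\rho/S$ and $\alpha=\rho^{-p}$,

$$G/\underline a^2=\tilde O(d\rho^{p-2}\varepsilon^{-2})\le\tilde O(n_1).\tag{11}$$

Screening has price $O(1)$, so (11) bounds its cost.

By (3), a positive triple w.h.p. sees $\tilde O(T_\iota)$ heads in total. Now use (9) and the identity $(v/a)^p(v/b)^p=\alpha(v/\underline a)^p$. The opened fraction of the panel satisfies

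$$\frac{|U|}G=\tilde O\Big(\frac{(v/\underline a)^p}\theta\Big)=\tilde O\big(\theta^{p-1}(\eta\rho)^{-p}\big)\le\tilde O\big((\eta\rho)^{-p}\big).$$

The same bound holds for negative triples, because $(v/a)^p\le(v/\underline a)^p/\theta$. By (11) and item 3 of lemma 3.2, the openings for one triple cost

$$\tilde O\big(d^2\varepsilon^{-2}\rho^{p-2}\min\{1,(\eta\rho)^{-p}\}+d\varepsilon^{-2}\big).$$

Finally, since $\rho\le1/v$ and $1/\eta=vS/\varepsilon$,

$$\rho^{p-2}\min\{1,(\eta\rho)^{-p}\}\le\min\{\rho,1/\eta\}^{p-2}\le(\rho/\eta)^{(p-2)/2}\le(S/\varepsilon)^{(p-2)/2}.$$

Summing over the $S$ triples gives the result. □

*Proof of the upper bounds of theorem 2.2.* For risk, minimize the estimates from item 1 of lemma 3.3. For $p=1$, the regret and risk objectives differ by a constant, so we use the same model and estimate its regret by item 2.

For regret with $p>1$, we have $n_3=n_2$ if $p\le2$ or $(g/k)^{1/p}\le\varepsilon^{-1/2}$. We then minimize the estimates of theorem 3.4. Otherwise $p>2$, $k=d$, and $n_2=d^2\varepsilon^{-1-p/2}$, so theorem 4.2 applies. □

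### A.4 Lower Bounds

Assume (1), and now let $N\doteq2^{\lfloor d/2\rfloor}$, so that $N\ge\max\{2^{20},g^{10}/2\}$. Any joint law of binary losses is realized with 0-1 loss by taking $\mathcal X=\{0,1\}^{\mathcal H}$, $h(x)=x_h$, and the constant label 0. Each class below has at most $2^d$ members, and hence dimension at most $d$. A *cell* is a set of groups that share a distribution. We write $n$ for the learner's budget.

**Hiding one hypothesis.** Let $P_0$ be the law of $n_0$ draws of $N$ independent $\mathrm{Bernoulli}(\beta)$ coordinates. Let $P_t$ be the same law with the mean of coordinate $t$ changed to $\beta'$. Suppose

$$\chi\doteq\frac{(\beta-\beta')^2}{\beta(1-\beta)}\le1,\qquad n_0\doteq\Big\lfloor\frac{\ln N}{2\chi}\Big\rfloor=\Omega(d/\chi).$$

Under $P_0$, the likelihood ratios $dP_t/dP_0$ are independent, with mean 1 and second moment $(1+\chi)^{n_0}\le\sqrt N$. The Cauchy–Schwarz inequality gives, for every event $E$,

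$$\mathrm{TV}\Big(P_0,\frac1N\sum_tP_t\Big)\le\tfrac12N^{-1/4},\qquad P_t(E)\le N^{1/4}\sqrt{P_0(E)}.\tag{12}$$

**Lemma A.1** (Searching Among Cells)**.** Take $2\le m\le g$ cells of $\lfloor g/m\rfloor$ groups each. For $j\le m$ and $t\le N$, let $h_{jt}$ have independent $\mathrm{Bernoulli}(\beta)$ values on cell $j$, and a fixed value elsewhere. Suppose one unknown $h_{jt}$ is *planted*, meaning that its mean on cell $j$ is $\beta'$ instead. Identifying it with probability $3/4$ requires $n=\Omega(md/\chi)$.

*Proof.* Let $E_j$ be the event that more than $n_0$ draws are requested from cell $j$. Let $O_{jt}$ be the event that $E_j$ fails and the output is $h_{jt}$. Both depend on cell $j$ only through its first $n_0$ draws. Planting in cell $j$ does not affect the other randomness, so (12) applies, with $P_0$ denoting the unplanted instance.

Averaged over the planted $t$, the probability of $O_{jt}$ is at most $N^{-1/4}$, because $\sum_tP_0(O_{jt})\le1$. The averaged probability of $E_j$ is at most $P_0(E_j)+N^{-1/4}$. Since $\sum_jP_0(E_j)\le n/n_0$, averaging over $j$ gives $\frac34\le\frac n{mn_0}+2N^{-1/4}$. Hence $n\ge mn_0/2$. □

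*Proof of the $\Omega(n_1)$ bounds of theorem 2.2.* In lemma A.1, take the fixed loss to be 0, and set $\beta=\frac12$, $\beta'=\frac12-\Delta$, and $\Delta=6\varepsilon m^{1/p}$. Choose $m=2$ if $p\le2$, and $m=\lfloor\min\{g,(24\varepsilon)^{-p}\}\rfloor$ otherwise. Then $\Delta\le\frac14$.

Every group has a hypothesis of zero risk, so regret equals risk. Each cell has weight at least $1/(2m)$, so the planted hypothesis beats every other by at least $3\varepsilon$. The learner must identify it, and thus $n=\Omega(md/\Delta^2)=\Omega(n_1)$. □

*Proof of the lower bounds of theorem 3.5.* In lemma A.1, take the fixed utility to be 1. For $0<p\le1$, take $m=2$, and either $(\beta,\beta')=(\frac12,\frac12+C\varepsilon)$, or $\beta=(C\varepsilon)^{1/p}$ and $\beta'=2\beta$. For $p<0$, take $m=g$, $\beta=g^{1/p}/4$, and $\beta'=(1+C\varepsilon)\beta$.

With cell weight $\omega$, the $p$th power of the welfare is $1-\omega+\omega\beta^p$. In each case this lies between positive constants, and planting changes it by $\Omega(C\varepsilon)$ in the favorable direction. For large $C$, only the planted hypothesis is $2\varepsilon$-optimal. The three values of $\chi$ are $O(\varepsilon^2)$, $O(\varepsilon^{1/p})$, and $O(g^{1/p}\varepsilon^2)$, which give the stated bounds. □

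*Proof of the $\Omega(n_2/\log g)$ bound of theorem 2.2.*

*Construction.* Let $C_2$ be a large constant. Take $m=2$ if $p\le2$, and otherwise take

$$m\doteq\max\Big\{2,\ \Big\lfloor\min\Big\{(C_2\varepsilon)^{-p/2},\frac g{2k}\Big\}\Big\rfloor\Big\}.$$

Let $\kappa\doteq\max\{1,\lfloor k/(4\log_2g)\rfloor\}$ and $\Delta\doteq C_2\varepsilon m^{1/p}$. Then $\kappa m\le g/2$. For small $\varepsilon$, we also have $\Delta\le\frac14$ and $m\Delta^p\le1$.

Form a grid of cells with $\kappa$ rows and $m$ columns, each cell containing $\lfloor g/(2\kappa m)\rfloor$ groups. Each cell has weight $\omega\in[\frac1{4\kappa m},\frac1{2\kappa m}]$, and the groups outside the grid have total weight at least $\frac12$. Draw $\boldsymbol\tau^\star$ uniformly from $\{1,\dots,m\}^\kappa$, and call the cells $(j,\tau_j^\star)$ *special*. The class contains two kinds of hypotheses:

- There are $N$ *specialists*. They have loss 1 outside the grid, and independent $\mathrm{Bernoulli}(\frac12)$ losses on the grid. In each non-special cell, an independently and uniformly chosen specialist is planted with mean $\frac12-\Delta$.
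- There is one *candidate* $h_{\boldsymbol\tau}$ for each $\boldsymbol\tau\in\{1,\dots,m\}^\kappa$. It has loss 0 outside the grid, loss 1 on the cells $(j,\tau_j)$, and independent $\mathrm{Bernoulli}(\frac12)$ loss on the other cells.

The class has $N+m^\kappa\le2^{d/2}+2^{d/4}\le2^d$ members.

*Good models reveal $\boldsymbol\tau^\star$.* The optimal risk is $\frac12$ on special cells, $\frac12-\Delta$ on other cells, and 0 outside the grid. If $\boldsymbol\tau$ and $\boldsymbol\tau^\star$ differ in $H$ rows, then

$$\|r(h_{\boldsymbol\tau})\|^p=\omega\big[\kappa\big(2^{-p}+(m-1)\Delta^p\big)+H\Gamma\big],$$

where

$$\Gamma\doteq(\tfrac12+\Delta)^p-2^{-p}-\Delta^p\ge(p-1)2^{1-p}\Delta.$$

Because $m\Delta^p\le1$, every candidate has $\|r\|^p\le1/m$, and $h_{\boldsymbol\tau^\star}$ has $\|r\|^p\le3/8$. Every specialist has $\|r\|^p\ge1/2$, so no specialist is $2\varepsilon$-optimal for small $\varepsilon$.

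If $H>\kappa/8$, the mean value theorem gives

$$\|r(h_{\boldsymbol\tau})\|-\mu^\star\ge\frac{\Gamma/(32m)}{p\,m^{-(p-1)/p}}=\Omega(\Delta m^{-1/p}),$$

which exceeds $2\varepsilon$ when $C_2$ is large. The learner therefore recovers at least $7/8$ of the entries of $\boldsymbol\tau^\star$, with probability at least $3/4$.

*Reduction to probes.* For each cell, independently of $\boldsymbol\tau^\star$, generate an unplanted stream of samples and a randomly planted stream. By (12), with $\chi=4\Delta^2$, we may couple them so that their first $n_0$ draws differ with probability at most $\frac12N^{-1/4}$.

Simulate the learner using the unplanted streams. When it requests draw $n_0+1$ from a cell, *probe* whether that cell is special, and continue with the appropriate stream. The simulation makes at most $n/n_0$ probes. It agrees with the true run except with probability at most $gN^{-1/4}/4\le1/12$. Its expected fraction of correct rows is thus at least $\frac23\cdot\frac78=\frac7{12}$.

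*Counting probes.* Let $q_j$ be the number of probes in row $j$. Condition on everything except $\tau_j^\star$, and consider the run in which all probes of row $j$ are answered "not special." If the actual simulation is correct in row $j$ with $q_j<\lfloor m/2\rfloor$, then $\tau_j^\star$ is one of that run's first $\lfloor m/2\rfloor-1$ probes in the row, or is its final guess. This has probability at most $\frac12$.

By Markov's inequality, row $j$ is therefore correct with probability at most $\frac12+3\mathbb E[q_j]/m$. Averaging over rows gives $n/n_0\ge\kappa m/36$. Hence

$$n=\Omega\Big(\frac{\kappa md}{\Delta^2}\Big)=\Omega\Big(\frac{dk\,m^{1-2/p}}{\varepsilon^2\log g}\Big)=\Omega\Big(\frac{n_2}{\log g}\Big).\qquad\square$$

*Proof of the lower bound of theorem 3.4.* Use the same construction, but plant specialists in the special cells only. Then

$$\|r(h_{\boldsymbol\tau})\|^p=\omega\big[\kappa(\tfrac12+\Delta)^p-H\Gamma\big]\le1/m .$$

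This holds without the condition $m\Delta^p\le1$. We may therefore replace $(C_2\varepsilon)^{-p/2}$ by $(4C_2\varepsilon)^{-p}$ in the choice of $m$, which still ensures $\Delta\le\frac14$.

Given uniformly $\varepsilon$-accurate estimates, select the candidate with the largest estimate. Its objective value is within $2\varepsilon$ of that of $h_{\boldsymbol\tau^\star}$, so the same gap calculation gives $H\le\kappa/8$. The probe argument is unchanged, and yields $n=\Omega(\kappa md/\Delta^2)=\Omega(n_3/\log g)$. □
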